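# Optimal Margin-Preserving Sparsification of Similarity Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Label Propagation (LP) depends on a similarity graph only through the sum of the similarity margins, and $O(n/\varepsilon^2)$ edges are known to suffice for its energy. The Maximum Margin Similarity Graph (MMSG) method uses each margin separately. We ask how many edges are needed to preserve the whole vector of margins, for every labeling. If the margin deficits must have relative error $\varepsilon$ in the $q$-norm, $1<q<\infty$, the answer is
$$\min\Big\{n^2,\ (n/\varepsilon^2)^{\frac{2q}{q+1}}+n\,\varepsilon^{-\frac{q}{q-1}}\Big\}$$
up to logarithmic factors. For the Euclidean norm and constant $\varepsilon$, this is $n^{4/3}$. One nearly linear time algorithm attains the bound for all $q$ and all nonnegative weights, and the lower bound holds for arbitrary data structures. We also determine the sparsification exponent of the isotropic $p$-energy for every $p\ge1$.

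## 1 Introduction

Graph-based semi-supervised learning starts from the pairwise similarities of $n$ data, which may form a graph with order $n^2$ edges. For LP [1] most of these edges are unnecessary. Every weighted graph has a reweighted subgraph with $O(n/\varepsilon^2)$ edges that preserves the LP energy of all labelings within a factor $1\pm\varepsilon$ [2, 3]. Such sparsifiers have been used for learning on graphs [4].

Yang, Chu, Wang and Huang [5] assign a similarity margin to each datum, and their MMSG method applies a hinge to each margin. LP is the case in which all the hinges are active, so that only the sum of the margins matters. A sparsifier for that sum can destroy the individual margins. For example, take two cliques joined by a perfect matching. A spectral sparsifier may replace the matching by a few heavy edges, moving all the disagreement between the classes onto a few data.

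In this paper we determine how sparse a graph can be made while keeping its vector of margins. Polynomially many edges per datum are necessary, but a polynomial saving over the complete graph is always possible. The same exponents govern the isotropic $p$-energy [6, 7] for $p>2$, and the vector of cut weights at the vertices studied in clustering with local objectives [8].

The closest earlier results preserve a single number for each labeling: the quadratic energy [2, 3], an edgewise $p$-norm objective [9], or a sum of powers of norms [10]. The isotropic energy has the last form, but [10] discards whole summands. Here there are only $n$ summands, and the edges must be removed from inside them. We know of no earlier subquadratic upper bound or polynomially superlinear lower bound for our problem.

Our construction borrows expander decomposition and the contraction of heavy edges from [2], and repeated random halving from [11]. The analysis uses Matoušek's extrapolation of the Poincaré inequality [12] and a level set argument in the spirit of [13]. Lower bounds against arbitrary graph summaries follow the viewpoint of [14]. The main new steps are a vertexwise estimate for randomly signed expanders, a weight reduction that keeps vertices distinct, and the matching hard instances.

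## 2 Margin-Preserving Sparsification

We define margin sparsifiers, state matching bounds on their size, and then give the algorithm.

### 2.1 Notations

Let $S$ be a symmetric nonnegative similarity function. Let $G$ be the graph on $\{1,\dots,n\}$ whose edges are the pairs $i\neq j$ with $w_{ij}=S(\mathbf x_i,\mathbf x_j)>0$. For a labeling $\ell\in\mathbb R^n$, the similarity margin of [5] is
$$\gamma_i(\ell)=\frac1n\sum_{j}S(\mathbf x_i,\mathbf x_j)\Big(1-\frac{(\ell_i-\ell_j)^2}{2}\Big)=\gamma_i(\mathbf 1)-\frac{\Gamma_i(\ell)}{2n},\qquad \Gamma_i(\ell)=\sum_jw_{ij}(\ell_i-\ell_j)^2. \tag{1}$$
The $n$ numbers $\gamma_i(\mathbf 1)$ can be stored exactly, so the object to preserve is the *margin deficit* $\Gamma(\ell)\in\mathbb R^n$. For $\ell\in\{-1,1\}^n$, the number $\Gamma_i(\ell)/4$ is the cut weight at $i$.

A nonnegatively weighted graph $\tilde G$ on the same vertices, with deficit $\tilde\Gamma$, is a *$(q,\varepsilon)$ margin sparsifier* of $G$ if
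$$\|\tilde\Gamma(\ell)-\Gamma(\ell)\|_q\le\varepsilon\|\Gamma(\ell)\|_q\qquad\text{for all }\ell\in\mathbb R^n. \tag{2}$$
We write
$$\kappa=1-\frac1q,\qquad \varepsilon_q(n,m)=\sqrt{\frac{n}{m^{(q+1)/(2q)}}}+\Big(\frac nm\Big)^{\kappa}.$$

Throughout, $n\ge2$, logarithms have base 2, and $C$ denotes absolute constants. The symbols $\tilde O,\tilde\Theta$ hide constants and powers of $\log n$, which may depend on a fixed $q$. Degrees and volumes count edges and ignore weights. Operations on weights have unit cost.

### 2.2 Theoretical Guarantee

**Theorem 1.** *Given $G$ with edge set $E$ and a budget $m\ge n$, the algorithm of Section 2.3 runs in time $\tilde O(n+|E|)$ and, with high probability, returns a reweighted subgraph with at most $m$ edges. This one subgraph is a $(q,\varepsilon)$ margin sparsifier for all $q\in(1,\infty)$ and $\varepsilon\le1$ such that*
$$\varepsilon\ge Cq^2(\log n)^C\,\varepsilon_q(n,m).$$

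Both terms of $\varepsilon_q$ are necessary, even if the output need not be a graph. An *$m$-bit summary* encodes each unweighted graph on $n$ vertices by at most $m$ bits. A decoder of unlimited computational power answers queries $\ell$ from these bits.

**Theorem 2.** *Fix $q$ and $\Lambda\ge1$, and let $n$ be sufficiently large.*

*(i) Let $1<q<\infty$ and $n\le m\le n^2/400$. If an $m$-bit summary gives the number $\|\Gamma(\ell)\|_q$ within a factor $1\pm\varepsilon$ for all $\ell\in[-1,1]^n$, then for a constant $c_q>0$,*
$$\varepsilon\ge c_q\min\Big\{1,\sqrt{n/m^{(q+1)/(2q)}}\Big\}.$$

*(ii) Let $1\le q<\infty$ and $n\le m\le n^2/400$. If an $m$-bit summary gives the vector $\Gamma(\ell)$ with relative error $\varepsilon$ in the $q$-norm for all $\ell\in\{-1,1\}^n$, then $\varepsilon\ge\frac1{16}\big(\frac{n}{31m}\big)^\kappa$.*

*(iii) Let $1<q\le\infty$. A summary that gives $\|\Gamma(\ell)\|_q$ within a factor $\Lambda$ for all $\ell\in\{-1,1\}^n$ has $\Omega(n^{2q/(q+1)})$ bits. The exponent is 2 when $q=\infty$.*

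**Corollary 1.** *Fix $1<q<\infty$. For $0<\varepsilon\le1/2$, the number of edges needed by a $(q,\varepsilon)$ margin sparsifier, in the worst case over $G$, is*
$$\tilde\Theta\Big(\min\Big\{n^2,\ (n/\varepsilon^2)^{\frac{2q}{q+1}}+n\,\varepsilon^{-\frac q{q-1}}\Big\}\Big).$$

All proofs are given in the Appendix. The range $1<q<\infty$ cannot be enlarged: by (ii) and (iii), both endpoints require $\Omega(n^2)$ bits when $\varepsilon<1/16$.

### 2.3 Sparse Similarity Graph for Semi-Supervised Learning

The algorithm repeats the following round while the current graph has $M>m$ edges. Steps 1–3 only select edges, and Step 4 changes the graph.

1. Split each vertex into at most $J=O(\log^2n)$ copies and rescale all weights into $[1,2)$, as in Lemma 3 of the Appendix. Put $N=nJ$.
2. Call a copy a *hub* if its degree exceeds $K=\sqrt{2M}$. Select either the edges that meet a hub or the edges that do not, whichever are more numerous.
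3. In the selected graph, repeatedly discard vertices of degree below $M/(8N)$. Decompose the remainder into expanders of conductance $\phi=c/\log^3n$, where $c$ is a small constant.
4. Give each edge $f$ inside an expander an independent uniform sign $\sigma_f$. Negate all signs if most are positive. Multiply the weight of $f$ in the current graph by $1+\sigma_f$.

There are at most $K$ hubs. Each expander therefore has either a vertex cover of size at most $K$ or maximum degree at most $K$. These two properties lead to the same error bound, which is the source of the exponent $2q/(q+1)$.

The MMSG objective is $H_\ell=\frac1n\sum_i\max\{0,1-\gamma_i(\ell)/\gamma\}$, where $\gamma>0$ is the separation parameter. Replacing $\Gamma$ by $\tilde\Gamma$ in (1) gives a convex objective $\tilde H_\ell$ whose subgradients cost $O(m)$ operations. Since the hinge is 1-Lipschitz, (2) and Hölder's inequality give
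$$|\tilde H_\ell-H_\ell|\le\frac\varepsilon\gamma\Big(\frac1n\sum_i\big(\gamma_i(\mathbf 1)-\gamma_i(\ell)\big)^q\Big)^{1/q}.$$
This holds for every $\ell$ and $\gamma$, so the graph can be sparsified before any label is seen. The guarantee for $H_\ell$ is additive. Our lower bounds concern the deficits and their norm, and make no claim about the task of finding a minimizer of $H_\ell$.

## 3 Comparison with Label Propagation

We compare with LP through worst-case sizes, and report no experiments. The LP energy is, up to a constant factor, the case $p=2$ of the isotropic energy
$$\mathcal E_p(\ell)=\sum_i\Gamma_i(\ell)^{p/2}.$$
This regularizer appears in [7] and, with a degree normalization, in [6]. The case $p=1$ is isotropic total variation.

**Corollary 2.** *Fix $p\ge1$. The worst-case number of edges needed to preserve $\mathcal E_p(\ell)$ within a factor 2 for all $\ell$ is as follows.*

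| Range | Edges |
|---|---|
| $1\le p<2$ | $\Theta(n^2)$ |
| $p=2$ (LP, known from [3]) | $\Theta(n)$ |
| $2<p<\infty$ | $\tilde\Theta(n^{2p/(p+2)})$ |

Thus LP is the only member of this family that always has a sparsifier of nearly linear size.

## 4 Appendix

A graph on $V$ is a *$\phi$-expander* if $|E(X,V\setminus X)|\ge\phi\min\{\operatorname{vol}X,\operatorname{vol}(V\setminus X)\}$ for all $X\subseteq V$, where $0<\phi\le1$. A labeling is *centered* if it vanishes at some vertex and each of $\{\ell>0\}$ and $\{\ell<0\}$ has at most half of the volume. Subtracting a median centers any labeling. For $\sigma\in\{-1,0,1\}^E$, put
$$\Gamma^\sigma_i(\ell)=\sum_j\sigma_{ij}w_{ij}(\ell_i-\ell_j)^2.$$

**Lemma 1.** *In a $\phi$-expander with weights at least 1 and degrees $d_i\ge d>0$, every centered $\ell$ and every $u\ge1$ satisfy*
$$\sum_id_i|\ell_i|^{2u}\le(2u/\phi)^{2u}\,d^{1-u}\,\|\Gamma(\ell)\|_u^u.$$

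*Proof.* Put $p=2u$, $g_i=\operatorname{sgn}(\ell_i)|\ell_i|^p$ and $Q=\sum_id_i|\ell_i|^p$. Integrating the expansion inequality over the level sets of $g$, and then using Cauchy–Schwarz, gives
$$\phi Q\le\sum_{ij\in E}|g_i-g_j|\le p\sum_i|\ell_i|^{p-1}\sum_{j\sim i}|\ell_i-\ell_j|\le p\sum_id_i|\ell_i|^{p-1}\sqrt{\Gamma_i/d_i}.$$
By Hölder's inequality, the right side is at most $pQ^{1-1/p}\big(\sum_id_i^{1-u}\Gamma_i^u\big)^{1/p}$. Rearrange and use $d_i\ge d$. □

**Lemma 2.** *Consider a simple $\phi$-expander on at most $N$ vertices, with weights in $[1,2)$ and degrees at least $d>0$. Suppose it has a vertex cover of size at most $K$, or maximum degree at most $K$. For independent uniform signs $\sigma$, with probability at least $1-N^{-3}$, all $\ell$ and all $1<q<\infty$ satisfy*
$$\|\Gamma^\sigma(\ell)\|_q\le C\frac{q^2\log^4N}{\phi^2}\,\eta\,\|\Gamma(\ell)\|_q,\qquad\text{where }\ \eta=\sqrt{K^\kappa/d}+d^{-\kappa}.$$

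*Proof.* We first define an event that involves neither $\ell$ nor $q$. For a nonempty vertex set $T$, let $\bar T$ consist of $T$ and its neighbors. For disjoint sets $X,Y$, put
$$Z_T(X,Y)=\sum_{f\in E(X,Y)}\sigma_fw_f|f\cap T|,\qquad \nu_T(X,Y)=\sum_{f\in E(X,Y)}|f\cap T|.$$
Both quantities depend only on the triple $(T,X\cap\bar T,Y\cap\bar T)$. Let $[X]=\min\{|\bar T\cap X|,|\bar T\setminus X|\}$. At most $4(3N)^k$ such triples have $|T|+[X]+[Y]=k$. The squared coefficients of the signs in $Z_T$ sum to at most $8\nu_T$. Hoeffding's inequality and a union bound show that, with probability at least $1-N^{-3}$,
$$|Z_T(X,Y)|\le C\sqrt{\nu_T(X,Y)\,\big(|T|+[X]+[Y]\big)\log N}\quad\text{for all }T,X,Y. \tag{3}$$
Assume (3) from now on. We also always have $|Z_T|\le2\nu_T\le2N^2$.

The case $\Gamma(\ell)=0$ is trivial, so let $\ell$ be centered with $\|\Gamma(\ell)\|_q=1$. With $P=(2q/\phi)^2$, Lemma 1 gives
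$$\sum_id_i\ell_i^2\le P\|\Gamma(\ell)\|_1,\qquad\sum_id_i|\ell_i|^{2q}\le P^qd^{1-q}. \tag{4}$$

Fix $T$ and let $t=|T|$. For nonzero reals $x<y$, write $Z(x,y)$ and $\nu$ for the values of $Z_T$ and $\nu_T$ at $X=\{\ell<x\}$ and $Y=\{\ell>y\}$. An edge $ij$ belongs to $E(X,Y)$ on a triangle of pairs $(x,y)$ of area $(\ell_i-\ell_j)^2/2$. Hence
$$\sum_{i\in T}\Gamma_i^\sigma(\ell)=2\iint_{x<y}Z(x,y)\,dx\,dy. \tag{5}$$

Let $s(x)=|\{i\in\bar T:|\ell_i|\ge|x|\}|$. Then $[X]\le s(x)$ and $[Y]\le s(y)$, so
$$|Z(x,y)|\le C\sqrt{\log N}\,\Big(\min\{\nu,\sqrt{\nu t}\}+\sqrt{\nu s(x)}+\sqrt{\nu s(y)}\Big). \tag{6}$$
With $h=\max\{|x|,|y|\}$, we claim three estimates:
$$s(x)\le\frac{2P(tK)^\kappa}{d\,x^2},\qquad \nu\le\frac{t^\kappa}{(y-x)^2},\qquad \nu\le\frac{2P^qd^{1-q}}{h^{2q}}. \tag{7}$$

For the first estimate, suppose that $A$ is a vertex cover of size at most $K$. Then $\|\Gamma\|_1\le2\sum_{i\in A}\Gamma_i\le2K^\kappa$, and the first part of (4) applies. Suppose instead that all degrees are at most $K$. Then $s(x)\le|\bar T|\le2tK$, while the second part of (4) gives $s(x)^{1/q}\le P/(dx^2)$. Now use $s=s^\kappa s^{1/q}$.

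The second estimate follows from $\nu(y-x)^2\le\sum_{i\in T}\Gamma_i\le t^\kappa$. For the third, every edge of $E(X,Y)$ has an endpoint with $|\ell_i|\ge h$. Thus $\nu\le2\operatorname{vol}\{|\ell|\ge h\}$, and (4) applies.

The first two estimates in (7) give
$$\sqrt{\nu s(x)}\le\frac{t^\kappa\sqrt{2PK^\kappa/d}}{|x|(y-x)},$$
and likewise for $s(y)$. To bound the minimum in (6), note that $y-x\le2h$. If $q\le2$, then $2\kappa\le1$ and
$$\min\{\nu,\sqrt{\nu t}\}\le\nu^{1-2\kappa}(\nu t)^\kappa=\nu^{1/q}t^\kappa\le\frac{4Pt^\kappa d^{-\kappa}}{h(y-x)}.$$
If $q\ge2$, put $\lambda=1/(q-1)$. Multiply the last two estimates in (7), raised to the powers $1-\lambda$ and $\lambda$ respectively. Since $1+\kappa(1-\lambda)=2\kappa$ and $q\lambda=1+\lambda\le2$, we get
$$\sqrt{\nu t}\le\frac{\sqrt2Pt^\kappa d^{-1/2}}{(y-x)^{1-\lambda}h^{1+\lambda}}\le\frac{4Pt^\kappa d^{-1/2}}{h(y-x)}.$$
As $K\ge1$, both cases yield
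$$|Z(x,y)|\le CP\eta\,t^\kappa\sqrt{\log N}\cdot\frac1{y-x}\Big(\frac1{|x|}+\frac1{|y|}\Big). \tag{8}$$

The graph is connected, $\ell$ vanishes somewhere, and $\ell$ changes by at most 1 along each edge. So the integrand in (5) is supported in $[-N,N]^2$. The part of this square where $\min\{|x|,|y|,y-x\}<N^{-4}$ and $x<y$ has area $O(N^{-3})$. It contributes $O(1/N)=O(\eta)$, because $d\le N$. Integrating (8) over the rest gives
$$\Big|\sum_{i\in T}\Gamma_i^\sigma(\ell)\Big|\le B|T|^\kappa\quad\text{for all }T,\qquad B=CP\eta\log^{5/2}N.$$

Choose $T$ to index the $t$ largest positive entries of $\Gamma^\sigma(\ell)$. The $t$-th of them is then at most $Bt^{-1/q}$, and the same argument applies to the negative entries. Therefore $\|\Gamma^\sigma(\ell)\|_q^q\le2B^q\sum_{t\le N}1/t$, which proves the lemma. □

Contracting heavy edges would merge coordinates of $\Gamma$. The next lemma removes the dependence on the weights by splitting vertices instead.

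**Lemma 3.** *In nearly linear time one can split each vertex of $G$ into at most $J=O(\log^2n)$ copies, attach each edge to one copy of each endpoint, and choose weights $w'_f\in[1,2)$ with the following property. For every $\ell$ with $\|\Gamma(\ell)\|_\infty\le1$, there is a labeling $\ell'$ of the copies such that*
$$\big|w'_f(\nabla_f\ell')^2-w_f(\nabla_f\ell)^2\big|\le n^{-5}\quad\text{for every edge }f,$$
*where $\nabla_f$ is the difference across $f$.*

*Proof.* Insert the edges in order of decreasing weight, maintaining a leader in each component. When two components merge, keep the leader of a largest one. The leader of any given vertex changes at most $\log n$ times. For $k\in\mathbb Z$, let $\rho_k(i)$ be the leader of $i$ after exactly the edges of weight at least $2^k$ have been inserted.

Put $L=\lceil20\log n\rceil$, and call $k$ *active* for $i$ if $\rho_k(i)\ne\rho_{k+L}(i)$. Each $i$ has at most $L\log n$ active values. Create a copy $(i,k)$ for each of them, and one further copy $(i,*)$. An edge $f=ij$ with $2^k\le w_f<2^{k+1}$ receives weight $w'_f=2^{-k}w_f$. It is attached to $(i,k)$ if $k$ is active for $i$, and to $(i,*)$ otherwise, and likewise at $j$. Sorting the edges and recording the leader changes takes nearly linear time.

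Put $u_k(i)=2^{k/2}(\ell_i-\ell_{\rho_k(i)})$, and define $\ell'(i,k)=u_k(i)$ and $\ell'(i,*)=0$. For the edge above we have $\rho_k(i)=\rho_k(j)$, so
$$w'_f\big(u_k(i)-u_k(j)\big)^2=w_f(\ell_i-\ell_j)^2\le1.$$
If $k$ is not active for $i$, then $i$ is joined to $\rho_k(i)$ by fewer than $n$ edges of weight at least $2^{k+L}$. Hence $|u_k(i)|\le n2^{-L/2}\le n^{-9}$. Replacing such values by zero changes $\sqrt{w'_f}\,(u_k(i)-u_k(j))$ by at most $\delta=2\sqrt2\,n^{-9}$. Its square changes by at most $3\delta\le n^{-5}$. □

**Proof of Theorem 1.** We use the following result of Saranurak and Wang [15, Theorem 1.2]. Given an unweighted graph with $M$ edges, a randomized algorithm finds in time $O(M\log^4M/\phi)$, with high probability, a vertex partition with $O(\phi M\log^3M)$ edges between parts. Each part $U$ satisfies
$$|E(X,U\setminus X)|\ge\phi\min\{\operatorname{vol}X,\operatorname{vol}(U\setminus X)\}\quad\text{for all }X\subseteq U,$$
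with volumes measured in the whole input graph.

Consider one round. Step 2 selects at least $M/2$ edges. Discarding vertices loses at most $M/8$ of them, and for small $c$ the decomposition loses at most another $M/8$. At least $M/4$ edges receive signs, so at least $M/8$ edges are deleted. Hence there are $R=O(\log n)$ rounds, each of nearly linear cost.

Each part with more than one vertex is a simple $\phi$-expander. Taking $X$ to be a single vertex shows that its degrees are at least $d=\phi M/(8N)$. By Step 2, Lemma 2 applies to it. With high probability the conclusion of that lemma holds in all parts and all rounds, and it is unaffected by negating the signs. Since $K=\sqrt{2M}$ and $1-\kappa/2=(q+1)/(2q)$,
$$\eta\le C(\log n)^C\varepsilon_q(n,M)\le C(\log n)^C\varepsilon_q(n,m).$$

Set $\sigma_f=0$ on the unsigned edges, and let $\Gamma'$ be the deficit of the split graph. The parts are vertex-disjoint, so summing $q$-th powers gives
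$$\|\Gamma'^{\,\sigma}(\ell')\|_q\le\beta\|\Gamma'(\ell')\|_q\quad\text{for all }\ell',\qquad \beta=Cq^2(\log n)^C\varepsilon_q(n,m).$$

Let $\pi$ sum a vector over the copies of each vertex. Then $\|\pi z\|_q\le J\|z\|_q$ for all $z$, and $\|z\|_q\le\|\pi z\|_q$ for $z\ge0$. Suppose $\|\Gamma(\ell)\|_q=1$ and take $\ell'$ from Lemma 3. Both $\pi\Gamma'(\ell')-\Gamma(\ell)$ and $\pi\Gamma'^{\,\sigma}(\ell')-\Gamma^\sigma(\ell)$ have 1-norm at most $n^{-3}$. Thus $\|\Gamma'(\ell')\|_q\le2$ and
$$\|\Gamma^\sigma(\ell)\|_q\le2J\beta+n^{-3}\le3J\beta.$$
The last step uses $m<M\le n^2$, which gives $\beta\ge1/n$.

The round changes $\Gamma$ by exactly $\Gamma^\sigma$, so it has relative error at most $3J\beta$. After all rounds the relative error is at most $(1+3J\beta)^R-1$. This is at most $6RJ\beta$ whenever $6RJ\beta\le1$. Enlarging $C$ completes the proof. □

**Proof of Theorem 2.** Consider the subgraphs of a base graph with $F\ge12m$ edges. Some encoding is shared by more than $2^{F-m-1}$ of them. A Hamming ball of radius $F/4$ contains at most $2^Fe^{-F/8}\le2^{F-m-1}$ subgraphs. Therefore:

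(∗) *Two subgraphs $G,G'$ have the same encoding and differ in more than $F/4$ edges.*

Write $\Gamma,\Gamma'$ for their deficits. Since $\Gamma(2\cdot\mathbf 1_W-\mathbf 1)=4\Gamma(\mathbf 1_W)$, we may use indicator vectors as queries in (ii) and (iii).

*Part (ii).* Take a $k$-regular bipartite base graph with sides of size $\lfloor n/2\rfloor$, where $k=\lceil30m/n\rceil\le31m/n$. By (∗), some vertex $v$ meets more than $k/4$ differing edges. For $\ell=\mathbf 1_v$, the two deficits have $q$-norm at most $2k$ and are at distance at least $(k/4)^{1/q}$. One answer approximates both, so $4k\varepsilon\ge(k/4)^{1/q}$. This gives $\varepsilon\ge k^{-\kappa}/16$.

*The base graph for (i) and (iii).* In both parts we will have $n^{1+\Omega(1)}\le m\le n^2/400$. Put
$$a=\lceil4\sqrt m\rceil\le n/4,\qquad r=\lfloor n/(2a)\rfloor,\qquad D=a/r,$$
so that $32m/n\le D\le100m/n$. Take a set $A$ of $a$ vertices and $a$ further disjoint groups of $r$ vertices, leaving the other vertices isolated. Join each vertex of $A$ to one independent uniform vertex in each group.

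The degree of a vertex in a group is binomial with mean $D$. So is the number of common neighbors of two vertices of $A$. Each exceeds $2D$ with probability at most $e^{-D/3}$. For large $n$, we can therefore fix a base graph in which all these numbers are at most $2D$.

This graph has $a^2\ge12m$ edges. By (∗), after exchanging $G$ and $G'$ if necessary, there are $v\in A$ and a set $W$ with $|W|\ge a/8$ whose vertices are adjacent to $v$ in $G$ but not in $G'$.

*Part (iii).* Suppose that $m=\lfloor\delta n^{2q/(q+1)}\rfloor$ bits suffice, for a constant $0<\delta\le1/400$. Then $D\le100\sqrt\delta\,a^\kappa$. In $G$ we have $\Gamma_v(\mathbf 1_W)\ge a/8$. In $G'$ the deficit at $v$ is zero, and there are at most $2a$ nonzero deficits, each at most $2D$. Hence
$$\|\Gamma'(\mathbf 1_W)\|_q\le(2a)^{1/q}\cdot2D\le400\sqrt\delta\,a.$$
A common answer within a factor $\Lambda$ is impossible once $3200\Lambda^2\sqrt\delta<1$.

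*Part (i).* Increasing $m$ to $\lceil n^{2q/(q+1)}\rceil$ if necessary changes the claimed bound by at most a constant factor. So assume that
$$\theta=\sqrt{n/m^{(q+1)/(2q)}}\le1.$$
Then $D\theta^2\le100a^\kappa$. Consider the queries $\ell^\pm=\mathbf 1_v\pm\theta\mathbf 1_W$. Their support is an independent set in $G'$, so $\Gamma'(\ell^+)=\Gamma'(\ell^-)$.

In $G$, the deficit at $v$ is at most $4a$. At most $2a$ other deficits are nonzero, and each is at most $4+2D\theta^2\le204a^\kappa$. Thus $\|\Gamma(\ell^\pm)\|_q\le412a$. Moreover, $\Gamma(\ell^-)\ge\Gamma(\ell^+)$ in every coordinate, and
$$\Gamma_v(\ell^-)\ge|W|,\qquad\Gamma_v(\ell^-)-\Gamma_v(\ell^+)=4\theta|W|.$$
It follows that $\|\Gamma(\ell^-)\|_q^q-\|\Gamma(\ell^+)\|_q^q\ge4\theta(a/8)^q$. The decoder gives the same answers on $G$ and $G'$, so for $\varepsilon<1$,
$$\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{2q}\ge\frac{\|\Gamma(\ell^-)\|_q^q}{\|\Gamma(\ell^+)\|_q^q}\ge1+4\theta\cdot3296^{-q}.$$
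This gives $\varepsilon\ge c_q\theta$. □

**Proof of Corollary 1.** The upper bound follows from Theorem 1, or by keeping $G$ itself.

For the lower bound, we convert sparse graphs into summaries. Let $G$ be unweighted and suppose that $\|\tilde\Gamma(\ell)\|_q\le2\|\Gamma(\ell)\|_q$ for all $\ell$. Indicator queries show that $\tilde G$ has weights at most $4n$ and no edge between different components of $G$. Within a component, $(\ell_i-\ell_j)^2\le n^2\|\Gamma(\ell)\|_q$. Rounding the weights of $\tilde G$ to multiples of $n^{-7}$ therefore changes $\tilde\Gamma(\ell)$ by at most $n^{-3}\|\Gamma(\ell)\|_q$ in norm. So $k$ edges yield a summary with $O(k\log n)$ bits.

We may assume $\varepsilon\ge1/n$, since the claimed bound is already $n^2$ at that value. The summary then has error at most $3\varepsilon/2$. By Theorem 2(iii) with $\Lambda=4$, it has $\Omega(n^{2q/(q+1)})$ bits. This settles the case $3\varepsilon/2\ge c_q$. In the remaining case, either it has more than $n^2/400$ bits, or parts (i) and (ii) give the two terms of the bound. □

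**Proof of Corollary 2.** Put $q=p/2$. For $p>2$, use Theorem 1 with a small constant $\varepsilon$, and Theorem 2(iii) with the rounding above. For $p=2$, the upper bound is from [3], and preserving connectivity requires $n-1$ edges.

Now let $p<2$, so that $q<1$, and let $G$ be the unweighted complete graph. Suppose that $\tilde G$ preserves $\mathcal E_p$ within a factor 2, and that vertex $i$ meets $k_i$ edges of $\tilde G$, of total weight $b_i$. For uniform $\ell\in\{0,1\}^n$, the deficit $\tilde\Gamma_i(\ell)$ lies in $[0,b_i]$ and has mean $b_i/2$. Since $z^q\ge z$ on $[0,1]$,
$$\tfrac12\sum_ib_i^q\le\mathbb E\,\tilde{\mathcal E}_p(\ell)\le2n^{1+q}.$$
So at least half of the vertices have $b_i^q\le8n^q$. For each of them, concavity gives
$$\frac{n-1}2\le\tilde{\mathcal E}_p(\mathbf 1_i)=b_i^q+\sum_j\tilde w_{ij}^{\,q}\le8n^q\big(1+k_i^{1-q}\big).$$
Hence $k_i=\Omega(n)$ for these vertices, and $\tilde G$ has $\Omega(n^2)$ edges. □
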